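# A Level Test for the Penalty Parameter of ADMM: Optimal Worst-case Rates without Knowing the Smoothness or Convexity Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty schedules known to accelerate the alternating direction method of multipliers (ADMM) are designed for a specified class of problems and use its constants. We propose a test that compares the augmented Lagrangian with a level and decides whether the penalty should be raised, lowered or kept. For the convex model $\min f(x)+g(Ax)$, we combine this test with restarts from ergodic averages, at which the primal and dual objectives are evaluated. Suppose that $g$ has $\nu$-Hölder subgradients, $0\le\nu\le1$, and that $f$ is uniformly convex of order $p\ge2$ or has a bounded domain ($p=\infty$). Then the duality gap falls below $\varepsilon$ after $O(\varepsilon^{1/p-1/(1+\nu)})$ ADMM steps if $(\nu,p)\ne(1,2)$, and after $O((1+\sqrt{L/\mu})\log(1/\varepsilon))$ steps in the $L$-smooth, $\mu$-strongly convex case. Rejected steps are counted, and no exponent or constant of the class is an input. A poor initial penalty costs only an additive logarithm. For $A=I$ and large dimension, we prove matching lower bounds for all deterministic methods that query $f$, $g$ and their conjugates separately. The upper bounds follow from one estimate that holds for arbitrary local moduli.

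**Keywords.** Convex programming, Alternating direction method of multipliers, Adaptive penalty, Level methods, Iteration complexity

## 1 Introduction

The ADMM of [6, 8] is a standard solver for the model

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(Ax),\tag{1.1}$$

where $f$ and $g$ are closed, proper and convex and $A\in\mathbb R^{m\times d}$. Constraints on $x$ are included in $f$. Given $(x,y,\lambda)$, a penalty $\sigma>0$ and a positive semidefinite matrix $Q$, one step computes

$$\begin{cases}x^+=\operatorname*{argmin}_{x'}\big\{f(x')+\frac\sigma2\|Ax'-y+\frac\lambda\sigma\|^2+\frac\sigma2\|x'-x\|_Q^2\big\},\\ y^+=\operatorname*{argmin}_{y'}\big\{g(y')+\frac\sigma2\|Ax^+-y'+\frac\lambda\sigma\|^2\big\},\\ \lambda^+=\lambda+\sigma(Ax^+-y^+).\end{cases}\tag{1.2}$$

The original method has $Q=0$.

How the penalty should be chosen depends on the problem. A constant penalty gives the ergodic bound $O((\sigma R^2+\rho^2/\sigma)/n)$, where $R$ and $\rho$ are primal and dual distances [10]. Tian and Yuan [22], building on Chambolle and Pock [5], obtained an $O(1/n^2)$ rate for $L$-smooth $g$ with penalties of order $L/n$. If $g$ is also $\mu$-strongly convex, the constant $\sqrt{L\mu}$ gives an accelerated linear rate [7]. Each choice requires knowledge of the class and of its constants. The conclusion of [22] points to the absence of a general tuning strategy.

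Many adaptive rules exist. Residual balancing [9] and the rules in [15, 25] are analyzed under restrictions on the total change of the penalty, and [3] studies decreasing penalties. The methods in [11, 13] estimate operator norms or local smoothness in linearized schemes, [26] uses online learning, and [1] updates the primal-dual step ratio heuristically. The work closest to ours in purpose is [24], where a restarted ADMM increases its penalty to exploit a growth condition in nonsmooth problems. General restart schemes [20, 21] handle unknown constants at the price of logarithmic factors. We know of no published penalty rule that is optimal across the whole range of Hölder smoothness and uniform convexity.

The usual analysis of (1.2) rests on one energy, which mixes the primal and dual distances with weights depending on $\sigma$. Changing $\sigma$ can increase this energy. We keep the two distances apart instead. If the augmented Lagrangian stays near a fixed level, the primal inequalities telescope with weights $1/\sigma_n$ and the dual inequalities with weights $\sigma_n$, however the penalty moves. The inequality

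$$\Big(\sum_{i=1}^n\sigma_i\Big)\Big(\sum_{i=1}^n\frac1{\sigma_i}\Big)\ge n^2$$

then forces progress on one side. Oscillations of the penalty enlarge this product, and so they pay for the search that produces them.

This leads to the following results.

- For any convex model with a saddle point, and with the level set $\varepsilon$ above the optimal value, the test attains the $O(R\rho/\varepsilon)$ bound of the best constant penalty, up to an additive logarithm. No restart is used (Theorem 3.1).
- If $g$ and $f^*$ are real-valued, a restarted version finds its own levels from the duality gap. Its cost is bounded by an integral of two local moduli (Theorem 4.1), which gives the rates in the abstract. If the optimal value is known, a growth condition on $F$ can replace the hypothesis on $f$.
- For Hölder smooth $g$ and arbitrary $f$, a regularized version needs $O(\varepsilon^{-1/(1+\nu)})$ steps (Theorem 4.2). With $\nu=1$ this is the rate of [22], under the assumptions of [22], without knowledge of $L$.
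- The rates in the abstract cannot be improved by any deterministic method using the same oracles (Theorem 5.1).

Several ingredients come from elsewhere. Target values go back to Polyak [19], and gap reduction at a level goes back to [14]. Lan [12] showed that level methods are uniformly optimal for gradient oracles, and also gave a parameter-free smoothing method for structured saddle problems; see [16, 18] for the Hölder classes. The matching of increases with decreases in Lemma 3.4 resembles the device that removes bisection in [4]. The lower bound adapts the chain constructions of [2, 23]. Our contribution is the level test for the ADMM penalty and its analysis.

Section 2 states the algorithms, and Section 3 analyzes a fixed level. Sections 4 and 5 give the upper and lower bounds. Section 6 treats the primal-dual algorithm of [5], and Section 7 concludes.

## 2 An ADMM with a Level Test

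**Assumption.** The matrix $G:=A^TA+Q$ is positive definite, and there is a saddle point $(x^*,\lambda^*)$:

$$-A^T\lambda^*\in\partial f(x^*),\qquad\lambda^*\in\partial g(y^*),\qquad y^*:=Ax^*.$$

Let $D(\lambda)=-f^*(-A^T\lambda)-g^*(\lambda)$ and $v^*=F(x^*)=D(\lambda^*)$. We write $w=(x,y)$ and use the semi-inner product $\langle w,w'\rangle=\langle Qx,x'\rangle+\langle y,y'\rangle$. Thus $\|(x,Ax)\|=\|x\|_G$. Throughout, $q=7/6$, and $C$ denotes an absolute constant that may change from line to line.

To a step (1.2) we attach two numbers $a\le b$:

$$\begin{aligned}a&=f(x^+)+g(y^+)+\langle\lambda,Ax^+-y^+\rangle+\tfrac\sigma2\|Ax^+-y^+\|^2,\\ b&=a+\tfrac\sigma2\big(\|Ax^+-y\|^2+\|x^+-x\|_Q^2\big).\end{aligned}\tag{2.1}$$

> **Algorithm 1: ADMM at level $c$.** Start from $(w,\lambda)=(w_0,\lambda_0)$ and $\sigma_0>0$. In trial $n=0,1,\dots$, compute (1.2) and (2.1) with $\sigma=\sigma_n$.
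>
> 1. If $a\le c\le b$, accept $(w^+,\lambda^+)$ and set $\sigma_{n+1}=\sigma_n$.
> 2. If $b<c$, set $\sigma_{n+1}=q\sigma_n$. Option I discards the step. Option II updates only $\lambda$, to $\lambda^+$.
> 3. If $a>c$, set $\sigma_{n+1}=\sigma_n/q$. Option I discards the step. Option II updates only $w$, to $w^+$.
>
> Option I requires $Q=0$ and $\lambda_0\in\partial g(y_0)$.

**Remark 2.1.** Option I is a line search for the penalty, and its accepted iterates are those of the original ADMM. Option II allows any $Q$. All our upper bounds hold for both options and count every trial.

We also attach to each trial the vectors

$$\zeta=\lambda+\sigma(Ax^+-y),\qquad u=-A^T\zeta-\sigma Q(x^+-x),\qquad\xi=\sigma(w-w^+).$$

Let $\mathcal D_n$ consist of the trials before $n$ that updated $\lambda$, together with trial $n$ if it has $a\le c$. Let $\mathcal P_n$ consist of the trials before $n$ that updated $w$, together with trial $n$ if it has $b\ge c$. Put

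$$S_n=\sum_{i\in\mathcal D_n}\sigma_i,\qquad T_n=\sum_{i\in\mathcal P_n}\frac1{\sigma_i}.$$

After trial $n$, let $(\bar x,\bar y)$ be the average of $(x^+,y^+)$ over $\mathcal D_n$ with weights $\sigma_i/S_n$. Let $(\bar\lambda,\bar\zeta,\bar u,\bar\xi)$ be the average of $(\lambda^+,\zeta,u,\xi)$ over $\mathcal P_n$ with weights $1/(\sigma_iT_n)$. Averages over an empty set are ignored.

When $g$ is real-valued, the levels are chosen as follows.

> **Algorithm 2: Restarted ADMM with a level test.** Choose $\varepsilon>0$, $\sigma_0>0$, and points $x^b,\lambda^b$ with $F(x^b)$ and $D(\lambda^b)$ finite. While $\Delta:=F(x^b)-D(\lambda^b)>\varepsilon$, perform the following phase.
>
> 1. Set $c=F(x^b)-\Delta/2$. Start Algorithm 1 from $w_0=(x^b,Ax^b)$, any $\lambda_0\in\partial g(Ax^b)$, and the current penalty.
> 2. After each trial, replace $x^b$ by $\bar x$ if this lowers $F$. Replace $\lambda^b$ by the best of $\lambda^b,\bar\lambda,\bar\zeta$ for $D$.
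> 3. End the phase as soon as $F(x^b)-D(\lambda^b)\le3\Delta/4$.
>
> If $v^*$ is known, it may be used in place of $D(\lambda^b)$ throughout.

**Remark 2.2.** A trial of Algorithm 2 costs one ADMM step and a bounded number of evaluations of $f,g,f^*,g^*$. A phase uses one additional subgradient of $g$. Conjugates are not needed when $v^*$ is known.

## 3 Convergence at a Fixed Level

Define the nonnegative convex functions

$$\begin{aligned}B_f(x)&=f(x)-f(x^*)+\langle A^T\lambda^*,x-x^*\rangle,&B_{f^*}(u)&=f^*(u)+f(x^*)-\langle u,x^*\rangle,\\ B_g(y)&=g(y)-g(y^*)-\langle\lambda^*,y-y^*\rangle,&B_{g^*}(\lambda)&=g^*(\lambda)+g(y^*)-\langle\lambda,y^*\rangle.\end{aligned}$$

They satisfy

$$F(x)-v^*=B_f(x)+B_g(Ax),\qquad v^*-D(\lambda)=B_{f^*}(-A^T\lambda)+B_{g^*}(\lambda).\tag{3.1}$$

We begin with two identities. Each involves only one of the two distances.

**Lemma 3.1.** *For every step (1.2) and all $\hat\lambda,\hat w$,*

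$$f(x^+)+g(y^+)+\langle\hat\lambda,Ax^+-y^+\rangle=a+\frac1{2\sigma}\big(\|\lambda-\hat\lambda\|^2-\|\lambda^+-\hat\lambda\|^2\big),\tag{3.2}$$

$$\langle\xi,\hat w\rangle-f^*(u)-g^*(\lambda^+)=b-\frac\sigma2\big(\|w-\hat w\|^2-\|w^+-\hat w\|^2\big).\tag{3.3}$$

*Moreover, the $y$-component of $\xi$ is $\lambda^+-\zeta$, and*

$$\langle\xi,(\hat x,A\hat x)\rangle=\langle u+A^T\lambda^+,\hat x\rangle\quad\text{for all }\hat x.\tag{3.4}$$

*Proof.* Expanding $\|\lambda-\hat\lambda+\sigma(Ax^+-y^+)\|^2$ gives (3.2). The definitions give $\lambda^+-\zeta=\sigma(y-y^+)$, and hence (3.4).

The optimality conditions in (1.2) are $u\in\partial f(x^+)$ and $\lambda^+\in\partial g(y^+)$. By Fenchel's equality, the left side of (3.3) equals

$$f(x^+)+g(y^+)+\langle\zeta,Ax^+-y^+\rangle+\sigma\langle w-w^+,\hat w-w^+\rangle.$$

The last term is $\frac\sigma2(\|w-w^+\|^2+\|w^+-\hat w\|^2-\|w-\hat w\|^2)$. Put $e=Ax^+-y$ and $r=Ax^+-y^+$. Then $y^+-y=e-r$, and

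$$\langle\zeta,r\rangle+\tfrac\sigma2\|e-r\|^2=\langle\lambda,r\rangle+\tfrac\sigma2\|r\|^2+\tfrac\sigma2\|e\|^2.$$

Comparison with (2.1) gives (3.3). □

**Remark 3.1.** If $c=v^*$, the lemma shows that $\|w-w^*\|$ and $\|\lambda-\lambda^*\|$ are separately nonincreasing. Suppose also that $Q=0$ and that $g$ is $L$-smooth and $\mu$-strongly convex. A step with $a\le v^*\le b$ then divides $\|\lambda-\lambda^*\|^2$ by at least $1+\sigma/L$, and $\|y-y^*\|^2$ by at least $1+\mu/\sigma$. The product of the two distances is therefore divided by at least $1+\sqrt{\mu/L}$, whatever the value of $\sigma$.

**Lemma 3.2.** *For all $\rho,R\ge0$, the averages after trial $n$ satisfy*

$$B_f(\bar x)+B_g(\bar y)+\rho\|A\bar x-\bar y\|\le c-v^*+\frac{(\|\lambda_0-\lambda^*\|+\rho)^2}{2S_n},\tag{3.5}$$

$$B_{f^*}(\bar u)+B_{g^*}(\bar\lambda)+R\|\bar\xi\|\le v^*-c+\frac{(\|w_0-w^*\|+R)^2}{2T_n},\tag{3.6}$$

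*provided $S_n>0$ and $T_n>0$, respectively. In particular, if $c>v^*$, then*

$$T_n\le\frac{\|w_0-w^*\|^2}{2(c-v^*)}.\tag{3.7}$$

*Proof.* Multiply (3.2) by $\sigma_i$ and sum over $\mathcal D_n$. Each of these trials has $a\le c$. The distances telescope because $\lambda$ does not change between consecutive members of $\mathcal D_n$. Convexity gives

$$f(\bar x)+g(\bar y)+\langle\hat\lambda,A\bar x-\bar y\rangle\le c+\frac{\|\lambda_0-\hat\lambda\|^2}{2S_n}.$$

Maximizing the left side over $\|\hat\lambda-\lambda^*\|\le\rho$ proves (3.5).

In the same way, dividing (3.3) by $\sigma_i$ and summing over $\mathcal P_n$ gives

$$\langle\bar\xi,\hat w\rangle-f^*(\bar u)-g^*(\bar\lambda)\ge c-\frac{\|w_0-\hat w\|^2}{2T_n}.$$

By (3.4), the left side equals $v^*-B_{f^*}(\bar u)-B_{g^*}(\bar\lambda)+\langle\bar\xi,\hat w-w^*\rangle$. Minimizing it over $\|\hat w-w^*\|\le R$ proves (3.6). Taking $R=0$ gives (3.7). □

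It remains to show that $S_n$ or $T_n$ grows quickly. For Option I we first show that the search cannot jump over the acceptance interval.

**Lemma 3.3.** *Let $Q=0$ and $\lambda\in\partial g(y)$, and regard $a,b$ as functions of $\sigma$. Then $a(q\sigma)\le b(\sigma)$. Consequently, under Option I, consecutive rejected trials change the penalty in the same direction.*

*Proof.* Define $h(Ax-y)=f(x)+g(y)+\langle\lambda,Ax-y\rangle$, with $h=+\infty$ off the affine set $\operatorname{range}A-y$. Define also

$$k(v)=g(y+v)-g(y)-\langle\lambda,v\rangle,\qquad k_\sigma(e)=\min_v\big\{k(v)+\tfrac\sigma2\|e-v\|^2\big\}.$$

Since $k\ge0=k(0)$, we have

$$k_{q\sigma}\le qk_\sigma,\qquad k_\sigma(e)\le\tfrac\sigma2\|e\|^2,\qquad\|\nabla k_\sigma(e)\|\le\sigma\|e\|.$$

Let $e$ and $e'$ be the values of $Ax^+-y$ for the penalties $\sigma$ and $q\sigma$. Then $a(\sigma)=h(e)+k_\sigma(e)$ and $-\sigma e\in\partial h(e)$, and likewise for $e'$. Monotonicity of $\partial h$ gives $\|e-e'\|^2\le(q-1)\langle e',e-e'\rangle$. Hence

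$$\|e-e'\|\le(q-1)\|e'\|,\qquad\|e'\|\le\|e\|.$$

These bounds and convexity yield

$$\begin{aligned}h(e')-h(e)&\le q(q-1)\sigma\|e'\|^2,\\ k_{q\sigma}(e')-k_\sigma(e')&\le\tfrac12(q-1)\sigma\|e'\|^2,\\ k_\sigma(e')-k_\sigma(e)&\le(q-1)\sigma\|e'\|^2.\end{aligned}$$

Adding them, with $q=7/6$, gives

$$a(q\sigma)-a(\sigma)\le\tfrac49\sigma\|e\|^2\le b(\sigma)-a(\sigma).$$

Thus $b(\sigma)<c$ and $a(q\sigma)>c$ cannot both hold. Option I preserves the relation $\lambda\in\partial g(y)$, so the last assertion follows. □

**Lemma 3.4.** *Let $\chi\ge1$, $\hat\sigma>0$ and $\ell_i=\log_q(\sigma_i/\hat\sigma)$. If $S_i\le\chi\hat\sigma$ and $T_i\le\chi/\hat\sigma$ for all $i<n$, then*

$$n+|\ell_n|\le|\ell_0|+55\chi.\tag{3.8}$$

*Proof.* Put $Z=1+\log_q\chi\le7\chi$. A trial $i<n$ that raises the penalty belongs to $\mathcal D_i$, so $\ell_{i+1}\le Z$. A trial that lowers it belongs to $\mathcal P_i$, so $\ell_{i+1}\ge-Z$. An accepted trial belongs to both sets, so $|\ell_i|\le Z$. It follows that

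$$|\ell_j-\ell_i|+|\ell_j|\le|\ell_i|+2Z\qquad(0\le i\le j\le n).\tag{3.9}$$

Indeed, if $\ell_j>\ell_i$, then some increase ended at the value $\ell_j$, so $\ell_j\le Z$. The case $\ell_j<\ell_i$ is symmetric.

*Option I.* If no trial is accepted, Lemma 3.3 gives $n=|\ell_n-\ell_0|$, and (3.9) suffices. Otherwise let $i_1<\dots<i_M<n$ be the accepted trials. Write $s_j=\sigma_{i_j}$ and $k_j=|\log_q(s_{j+1}/s_j)|$. By Lemma 3.3 and (3.9),

$$i_1\le|\ell_0|+Z,\qquad i_{j+1}-i_j=1+k_j,\qquad n-i_M+|\ell_n|\le1+3Z.$$

For integers $k\ge0$ we have $1+k\le13q^{k/2}$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{j<M}(1+k_j)\le13\sum_{j<M}\sqrt{(s_j+s_{j+1})(s_j^{-1}+s_{j+1}^{-1})}\le26\sqrt{S_{i_M}T_{i_M}}\le26\chi.$$

Adding these bounds proves (3.8).

*Option II.* We may assume $n\ge1$. Match each increase $s\to qs$, as far as possible, with a decrease $qs\to s$. Exactly $|\ell_n-\ell_0|$ changes remain unmatched. A matched pair contributes $s$ to $S_{n-1}$ and $1/(qs)$ to $T_{n-1}$. An accepted trial with penalty $s$ contributes $s$ and $1/s$. By the Cauchy–Schwarz inequality,

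$$n-|\ell_n-\ell_0|\le2\sqrt{qS_{n-1}T_{n-1}}\le3\chi.$$

Now apply (3.9). □

The first consequence needs no regularity and no restart.

**Theorem 3.1.** *Let $\varepsilon=c-v^*>0$. Let $R\ge\|w_0-w^*\|$ and $\rho\ge\max\{\|\lambda_0-\lambda^*\|,\|\lambda^*\|\}$ be any positive numbers. Within*

$$1+55\max\{1,2R\rho/\varepsilon\}+|\log_q(\sigma_0R/\rho)|$$

*trials, Algorithm 1 produces averages with*

$$|f(\bar x)+g(\bar y)-v^*|\le2\varepsilon,\qquad\|A\bar x-\bar y\|\le2\varepsilon/\rho.$$

*Proof.* Take $\hat\sigma=\rho/R$ and $\chi=\max\{1,2R\rho/\varepsilon\}$. By (3.7), $T_n\le\chi/\hat\sigma$ for all $n$. By Lemma 3.4, some trial in the stated range has $S_n>\chi\hat\sigma\ge2\rho^2/\varepsilon$. At that trial the right side of (3.5) is at most $2\varepsilon$. Both claims follow from

$$f(\bar x)+g(\bar y)-v^*=B_f(\bar x)+B_g(\bar y)-\langle\lambda^*,A\bar x-\bar y\rangle$$

and $\|\lambda^*\|\le\rho$. □

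## 4 Worst-case Convergence Rates

Let $\Delta_0$ be the initial gap of Algorithm 2. We describe the problem by two positive nondecreasing functions $\rho$ and $R$ on $(0,2\Delta_0]$ with $R(s)\rho(s)\ge s$. They enter the analysis only. The first condition is:

- **(S)** The function $g$ is real-valued, and $\|\lambda-\lambda^*\|\le\rho(s)$ whenever $\lambda\in\partial g(y)$ and $B_g(y)\le s$.

We also require one of the following.

- **(R1)** The function $f^*$ is real-valued, and $\|x-x^*\|_G\le R(s)$ whenever $x\in\partial f^*(u)$ and $B_{f^*}(u)\le s$.
- **(R2)** We have $Q=0$, the function $g^*$ is real-valued, and $\|y-y^*\|\le R(s)$ whenever $y\in\partial g^*(\lambda)$ and $B_{g^*}(\lambda)\le s$.
- **(R3)** Algorithm 2 uses the known value $v^*$, and $\operatorname{dist}_G(x,\operatorname{argmin}F)\le R(s)$ whenever $F(x)\le v^*+s$.

One preliminary step (1.2) supplies admissible starting points. Indeed, $F(x^+)$ is finite, $D(\lambda^+)$ is finite under (R1), and $D(\zeta)$ is finite under (R2).

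**Lemma 4.1.** *Assume (S) and one of (R1)–(R3). A phase that starts with gap $\Delta$ ends no later than the first trial at which*

$$S_n>18\rho(\Delta)^2/\Delta\qquad\text{or}\qquad T_n>18R(\Delta)^2/\Delta.$$

*Proof.* Write $\rho=\rho(\Delta)$ and $R=R(\Delta)$, and note that $|c-v^*|\le\Delta/2$.

Let $B$ be a real-valued convex function whose subgradients have dual norm at most $M$ on $\{B\le\Delta\}$. Then

$$B(z)+M\|z'-z\|<\Delta\quad\Longrightarrow\quad B(z')\le B(z)+M\|z'-z\|.\tag{4.1}$$

To see this, follow the segment from $z$ to $z'$. The slope of $B$ is at most $M$ until $B$ reaches $\Delta$, and so it never reaches $\Delta$.

*The bound on $S_n$.* At the start of the phase, (3.1) gives $B_g(Ax^b)\le\Delta$. Hence $\|\lambda_0-\lambda^*\|\le\rho$. If $S_n>18\rho^2/\Delta$, the right side of (3.5) is less than $c-v^*+\Delta/4$, which is less than $\Delta$. Applying (4.1) to $B_g$ gives

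$$F(\bar x)-v^*\le B_f(\bar x)+B_g(\bar y)+\rho\|A\bar x-\bar y\|\le c-v^*+\Delta/4.$$

The lower bound in use is at least $c-\Delta/2$, so the phase ends.

*The bound on $T_n$ under (R1).* If $\|v\|_{G^{-1}}<\Delta/R$, then (4.1) gives $B_{f^*}(v-A^T\lambda^*)\le\Delta$. By Fenchel's inequality, the starting point satisfies

$$\langle v,x^b-x^*\rangle\le B_f(x^b)+B_{f^*}(v-A^T\lambda^*)\le2\Delta.$$

Thus $\|w_0-w^*\|\le2R$. If $T_n>18R^2/\Delta$, the right side of (3.6) is less than $v^*-c+\Delta/4$, which is less than $\Delta$. By (3.4), $\|\bar u+A^T\bar\lambda\|_{G^{-1}}\le\|\bar\xi\|$. Applying (4.1) to $B_{f^*}$ gives

$$v^*-D(\bar\lambda)\le B_{f^*}(\bar u)+B_{g^*}(\bar\lambda)+R\|\bar\xi\|\le v^*-c+\Delta/4.$$

The upper bound in use is at most $c+\Delta/2$, so the phase ends.

*Under (R2).* The same Fenchel argument, applied to $B_g$ and $B_{g^*}$, gives $\|w_0-w^*\|\le2R$. Now $\bar u=-A^T\bar\zeta$ and $\|\bar\lambda-\bar\zeta\|=\|\bar\xi\|$. If $T_n>18R^2/\Delta$, then (3.6) and (4.1), applied to $B_{g^*}$, give $D(\bar\zeta)\ge c-\Delta/4$. Again the phase ends.

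*Under (R3).* Every minimizer of $F$ forms a saddle point with $\lambda^*$. Apply (3.7) with the minimizer nearest to the starting point. Since $c-v^*=\Delta/2$, we get $T_n\le R^2/\Delta$, so the second event never occurs. □

We can now prove the main result.

**Theorem 4.1.** *Assume (S) and one of (R1)–(R3), and let $0<\varepsilon<\Delta_0$. Algorithm 2 stops after at most*

$$C\int_\varepsilon^{2\Delta_0}\frac{R(s)\rho(s)}{s^2}\,ds+\Big|\log_q\frac{\sigma_0R(\Delta_0)}{\rho(\Delta_0)}\Big|\tag{4.2}$$

*trials, where $C$ is an absolute constant. Its output satisfies $F(x^b)-v^*\le\varepsilon$.*

*Proof.* Let phase $j$ start with gap $\Delta_j$ and penalty $\sigma^{(j)}$. Put

$$R_j=R(\Delta_j),\quad\rho_j=\rho(\Delta_j),\quad\hat\sigma_j=\rho_j/R_j,\quad\chi_j=18R_j\rho_j/\Delta_j.$$

By Lemma 4.1, every trial that does not end this phase satisfies the hypotheses of Lemma 3.4 with $\chi_j$ and $\hat\sigma_j$. Hence the phase is finite. Its last trial changes $\log_q\sigma$ by at most one, so its length $N_j$ satisfies

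$$N_j+\big|\log_q(\sigma^{(j+1)}/\hat\sigma_j)\big|\le\big|\log_q(\sigma^{(j)}/\hat\sigma_j)\big|+55\chi_j+2.$$

Since $\Delta_{j+1}\le3\Delta_j/4$, there is a last phase $J$, and $\Delta_J>\varepsilon$. Summation and the triangle inequality give

$$\sum_{j\le J}N_j\le\Big|\log_q\frac{\sigma_0}{\hat\sigma_0}\Big|+57\sum_{j\le J}\chi_j+\sum_{j<J}\Big|\log_q\frac{\hat\sigma_{j+1}}{\hat\sigma_j}\Big|.\tag{4.3}$$

Let $I$ be the integral in (4.2). The intervals $[\Delta_j,4\Delta_j/3]$ have disjoint interiors, and the $j$th contributes at least $R_j\rho_j/(4\Delta_j)$ to $I$. Thus $\sum_j\chi_j\le72I$.

The sequences $R_j$ and $\rho_j$ are nonincreasing, and $R_J\rho_J\ge\Delta_J>\varepsilon$. The last sum in (4.3) is therefore at most

$$\log_q\frac{R_0\rho_0}{R_J\rho_J}\le\log_q\chi_0+\log_q\frac{\Delta_0}\varepsilon.$$

This is at most $CI$, because $\chi_0\le72I$ and the integrand is at least $1/s$. □

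We specialize the theorem to the standard classes. Call a real-valued convex function $g$ *$(\nu,L)$-smooth*, with $0\le\nu\le1$ and $L>0$, if

$$\|\lambda-\lambda'\|\le L\|y-y'\|^\nu\qquad\text{for all }\lambda\in\partial g(y),\ \lambda'\in\partial g(y').$$

For $\nu=0$ the right side means $L$, so nonsmooth Lipschitz functions are included. Call $f$ *$(p,\mu)$-convex*, with $2\le p<\infty$ and $\mu>0$, if

$$f(x')\ge f(x)+\langle u,x'-x\rangle+\frac\mu p\|x'-x\|_G^p\qquad\text{for all }x,x'\text{ and }u\in\partial f(x).$$

The case $p=\infty$ means that $\operatorname{dom}f$ has $G$-diameter at most some $\Omega>0$. Put

$$r(s)=\begin{cases}(s/\mu)^{1/p},&p<\infty,\\ \Omega,&p=\infty,\end{cases}\qquad K(s)=r(s)\Big(\frac Ls\Big)^{1/(1+\nu)},\qquad\alpha=\frac1{1+\nu}-\frac1p.$$

**Corollary 4.1.** *Let $g$ be $(\nu,L)$-smooth. Assume one of the following:*

1. *$f$ is $(p,\mu)$-convex, or has a bounded domain ($p=\infty$).*
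2. *$Q=0$ and $g$ is $\mu$-strongly convex ($p=2$).*
3. *$v^*$ is used, and $F-v^*\ge\frac\mu p\operatorname{dist}_G(\cdot,\operatorname{argmin}F)^p$ on $\{F\le v^*+2\Delta_0\}$, where $1+\nu\le p<\infty$.*

*Then Theorem 4.1 applies, and the first term of (4.2) is at most*

$$C\Big(\frac{K(\varepsilon)}\alpha+\log\frac{2\Delta_0}\varepsilon\Big)\ \text{ if }\alpha>0,\qquad C\Big(1+\Big(\frac L\mu\Big)^{1/p}\Big)\log\frac{2\Delta_0}\varepsilon\ \text{ if }\alpha=0.$$

*Proof.* Let $\lambda\in\partial g(y)$ and $B_g(y)\le s$. Moving a distance $t$ from $y$ in the direction of $\lambda^*-\lambda$, and using $B_g\ge0$, gives

$$0\le s-t\|\lambda-\lambda^*\|+Lt^{1+\nu}.$$

The choice $t=(s/L)^{1/(1+\nu)}$ shows that $\|\lambda-\lambda^*\|\le2s(L/s)^{1/(1+\nu)}$.

In the first case $f^*$ is real-valued. For $x\in\partial f^*(u)$ we have $B_{f^*}(u)=f(x^*)-f(x)-\langle u,x^*-x\rangle$, so (R1) holds with $R=2r$. The same choice gives (R2) in the second case and (R3) in the third.

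Take $\rho(s)=\max\{2s(L/s)^{1/(1+\nu)},\,s/R(s)\}$, which is nondecreasing. The integrand in (4.2) is then $\max\{4K(s),1\}/s$. Since $K(s)$ is proportional to $s^{-\alpha}$, integration gives the result. □

The same algorithm thus has the following leading terms.

| | $f$ with bounded domain | $f$ strongly convex |
|---|---|---|
| $g$ Lipschitz | $L\Omega/\varepsilon$ | $L/\sqrt{\mu\varepsilon}$ |
| $\nabla g$ Lipschitz | $\Omega\sqrt{L/\varepsilon}$ | $\sqrt{L/\mu}\,\log(\Delta_0/\varepsilon)$ |

The model in [22] allows an arbitrary $f$, for which $D$ need not be finite at the averages. We cover it by the classical device of vanishing regularization. Fix $x_0\in\operatorname{dom}f$ and $\eta_0>0$, and put $\eta_i=4^{-i}\eta_0$. In *stage* $i=0,1,\dots$, run Algorithm 2 with accuracy $\varepsilon$ and initial penalty $\sigma_0$, with $f$ replaced by

$$f+\frac{\eta_i}2\|\cdot-x_0\|_G^2.$$

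Stage $0$ starts from $x^b=x_0$ and a fixed $\lambda^b\in\partial g(Ax_0)$. Each later stage starts from the output of the preceding one. The $x$-subproblem keeps its form, because its quadratic part is still a multiple of $G$.

**Theorem 4.2.** *Let $g$ be $(\nu,L)$-smooth, let $f$ be any closed proper convex function, and let $\Omega>0$ satisfy $\|x_0-x^*\|_G\le\Omega$. For all sufficiently small $\varepsilon$, the stages above produce a point with $F(x)-v^*\le2\varepsilon$ within*

$$C\,\Omega\,(L/\varepsilon)^{1/(1+\nu)}$$

*trials. The threshold on $\varepsilon$ depends on the problem and the initial choices, while $C$ is absolute. None of $\nu,L,\Omega,v^*$ is an input.*

*Proof.* Let $F_\eta$ and $D_\eta$ denote the regularized objectives, and let $J$ be the first index with $\eta_J\Omega^2\le2\varepsilon$. The output of stage $J$ satisfies

$$F(x^b)\le F_{\eta_J}(x^*)+\varepsilon\le v^*+2\varepsilon.$$

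For small $\varepsilon$ we have $1\le J=O(\log(1/\varepsilon))$ and $\eta_J>\varepsilon/(2\Omega^2)$.

We first bound the initial gaps. Let $(x^b,\lambda^b)$ be the output of a stage with parameter $\eta$. Put

$$\phi(x)=f(x)+\langle\lambda^b,Ax\rangle-g^*(\lambda^b)\le F(x),$$

and let $z$ minimize $\phi+\frac\eta2\|\cdot-x_0\|_G^2$. The minimum value is $D_\eta(\lambda^b)\ge v^*-\varepsilon$. Strong convexity, applied at $x^*$, gives $\|z-x^*\|_G^2\le\Omega^2+2\varepsilon/\eta$. Hence

$$\|z-x_0\|_G^2\le4\Omega^2+4\varepsilon/\eta.$$

Since $\eta G(x_0-z)\in\partial\phi(z)$, replacing $\phi$ by its affine minorant at $z$ gives

$$D_{\eta/4}(\lambda^b)\ge D_\eta(\lambda^b)-\tfrac32\eta\|z-x_0\|_G^2.$$

Also $F_{\eta/4}\le F_\eta$. The next stage therefore starts with gap at most $7\varepsilon+6\eta\Omega^2$. For $1\le i\le J$, the initial gap of stage $i$ is thus at most $55\cdot4^{J-i}\varepsilon$.

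Apply Theorem 4.1 with the moduli in Corollary 4.1 for $p=2$ and $\mu=\eta_i$. The function $K$ is nonincreasing, so stage $i\ge1$ takes at most

$$C(1+J-i)\big(1+2^{i-J}\Omega(L/\varepsilon)^{1/(1+\nu)}\big)+O(\log(1/\varepsilon))$$

trials. Stage $0$ takes $O(\varepsilon^{1/2-1/(1+\nu)}\log(1/\varepsilon))$ trials. The constants in the $O$-terms depend on the problem and the initial choices, but not on $i$ or $\varepsilon$. The total is $C\Omega(L/\varepsilon)^{1/(1+\nu)}+o(\varepsilon^{-1/(1+\nu)})$, which proves the claim. □

## 5 Matching Lower Bounds

In this section $A=I$ and $Q=0$. A *query* consists of a point and a positive parameter. For each of $f,g,f^*,g^*$, the answer gives the value at that point, the proximal point for that parameter, and the subgradient of least norm if one exists. A trial of Algorithm 2 uses a bounded number of queries. The competing method may be told $\nu,L,p,\mu,\Omega$ and $v^*$.

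**Theorem 5.1.** *Fix $\nu\in[0,1]$, $p\in[2,\infty]$ and the associated constants. Consider a deterministic method that makes $n\ge1$ queries in dimension at least $3n+2$ and returns $\hat x$.*

1. *If $n\le K(\varepsilon)/50$, there is a problem in the first case of Corollary 4.1 with $F(\hat x)-v^*>\varepsilon$.*
2. *If $(\nu,p)=(1,2)$, then for every $\Delta_0>0$ there is such a problem, with starting gap $\Delta_0$, for which*

$$F(\hat x)-v^*\ge\frac{2\mu}L\,\Delta_0\,e^{-4n\sqrt{\mu/L}}.$$

*Proof.* Let $e_0,\dots,e_{2n}$ be orthonormal, write $x^i=\langle e_i,x\rangle$, and let $\tau>0$. Define

$$U=\{x:x^0=\tau,\ x^{2i-1}=x^{2i}\ (1\le i\le n)\},\qquad V=\{x:x^{2i}=x^{2i+1}\ (0\le i<n)\}.$$

For nondecreasing closed convex functions $\psi,\varphi\ge0$ that vanish at $0$, put

$$f(x)=\iota_U(x)+\psi(\|x\|),\qquad g(x)=\varphi(\operatorname{dist}(x,V)),$$

where $\iota_U$ is the indicator function of $U$. The starting points are $x^b=\tau e_0$ and $\lambda^b=0$.

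Let $U_0=U-\tau e_0$. The function $f$ is radial about $\tau e_0$ within $U$, and $g$ is a radial function of the component in $V^\perp$. Hence the answer to a query at $z$ is determined by the parameter and the vectors $z$, $e_0$, $P_{U_0}z$ and $P_Vz$. If $z\perp e_i$ for all $i\ge k$, these two projections depend only on $z$ and $e_0,\dots,e_k$.

Fix $e_0$, and regard the output as query $n+1$. Choose each $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $\min\{k,n+1\}$ query points. For $k\le n+1$, make this choice when query $k$ is posed. The dimension allows it, and by the preceding paragraph all answers agree with the final problem. In particular, $\hat x\perp e_{2n}$.

We may assume $\hat x\in U$, since otherwise $F(\hat x)=\infty$. For $x\in U$, put $z_i=x^{2i}$. Then $z_0=\tau$ and

$$\operatorname{dist}(x,V)^2=\frac12\sum_{i=0}^{n-1}(z_i-z_{i+1})^2.$$

The point $\hat x$ has $z_n=0$, so $\operatorname{dist}(\hat x,V)\ge\tau/\sqrt{2n}$. On the other hand, $\tau\sum_ie_i$ lies in $U\cap V$ and has norm $t:=\tau\sqrt{2n+1}$. Therefore

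$$F(\hat x)-v^*\ge\varphi\big(t/(3n)\big)-\psi(t).\tag{5.1}$$

For part 1, choose $\tau$ so that $t=r(\varepsilon)/2$, and take $\varphi(s)=Ls^{1+\nu}/4$. The function $g$ is $(\nu,L)$-smooth, because the subgradients of $\|\cdot\|^{1+\nu}/(1+\nu)$ have Hölder constant $2^{1-\nu}$.

If $p<\infty$, take $\psi(s)=2^{p-2}\mu s^p/p$. The function $\|\cdot\|^p/p$ is $(p,2^{2-p})$-convex [17], so $f$ is $(p,\mu)$-convex. If $p=\infty$, take $\psi=\iota_{[0,t]}$. In both cases $\psi(t)\le\varepsilon$.

The condition $n\le K(\varepsilon)/50$ gives $t/(3n)>8(\varepsilon/L)^{1/(1+\nu)}$. Thus $\varphi(t/(3n))>2\varepsilon$, and (5.1) proves part 1.

For part 2, take $\psi(s)=\mu s^2/2$ and $\varphi(s)=Ls^2/2$. The starting gap is $L\tau^2/4$, and we choose $\tau$ to make it equal to $\Delta_0$. The minimizer satisfies

$$z_{i-1}+z_{i+1}=(2+4\mu/L)z_i\quad(1\le i\le n),\qquad z_0=\tau,\quad z_{n+1}=z_n.$$

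Let $\theta>0$ satisfy $\cosh\theta=1+2\mu/L$, so that $\theta\le2\sqrt{\mu/L}$. Solving the recurrence gives

$$z_n=\tau\,\frac{\cosh(\theta/2)}{\cosh(\theta(n+1/2))}\ge\tau e^{-n\theta}.$$

Since $\hat x\perp e_{2n}$, strong convexity gives $F(\hat x)-v^*\ge\mu z_n^2/2$. This is the stated bound. □

Thus, as $\varepsilon\to0$, the rates in the first case of Corollary 4.1 are optimal in their dependence on $\varepsilon$, $L$, $\mu$ and $\Omega$, up to a factor depending only on $\nu$ and $p$. For $(\nu,p)=(1,2)$ this statement assumes $L\ge\mu$. The case $p=\infty$ also shows that the rate in Theorem 4.2 is optimal.

## 6 Connection with Primal-Dual Algorithms

Take $Q=\beta^2I-A^TA$, where $\beta>0$ and $\beta\ge\|A\|$. The first line of (1.2) becomes

$$x^+=\operatorname{prox}_{f/(\beta^2\sigma)}\Big(x-\frac1{\beta^2\sigma}A^T\big(\lambda+\sigma(Ax-y)\big)\Big).$$

As shown in [22, Section 5.1], this linearized ADMM is a form of the Chambolle–Pock algorithm, with dual step $\sigma$ and primal step $1/(\beta^2\sigma)$. Option II is therefore a rule for the ratio of the two steps. It updates only one side whenever that ratio changes.

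Here $G=\beta^2I$, so Sections 3 and 4 apply with no rank condition on $A$. For example, let $f$ be $\mu$-strongly convex in the Euclidean norm. The leading term in Corollary 4.1 is

$$\frac{\beta L}{\sqrt{\mu\varepsilon}}\quad\text{for }\nu=0,\qquad\Big(1+\beta\sqrt{\frac L\mu}\Big)\log\frac{2\Delta_0}\varepsilon\quad\text{for }\nu=1.$$

These are the two accelerated rates of [5]. There they come from two different step rules that use the moduli. Here one rule gives both, and the only problem constant it needs is a bound on $\|A\|$.

## 7 Conclusions

Comparing the augmented Lagrangian with a level tells ADMM in which direction to change its penalty. With restarts, this single test attains the optimal complexity on every class with Hölder smooth $g$ and with $f$ uniformly convex or of bounded domain. The cost of not knowing the right penalty is a constant factor and an additive logarithm.

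The complexity bounds concern ergodic averages. The accelerated results require a real-valued $g$; for an extended-valued $g$, Theorem 3.1 needs a level above $v^*$ as an input. Adaptation to a growth condition without uniform convexity is proved only when $v^*$ is known. We have not optimized the constants or tested the method numerically.

## References

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, NeurIPS, 2021.

[2] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NIPS, 2015.

[3] S. Bartels and M. Milicevic, Alternating direction method of multipliers with variable step sizes, arXiv:1704.06069.

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, Optimal and adaptive Monteiro-Svaiter acceleration, NeurIPS, 2022.

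[5] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision **40** (2011), 120–145.

[6] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. **2** (1976), 17–40.

[7] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, IEEE Trans. Automat. Control **62** (2017), 532–544.

[8] R. Glowinski and A. Marrocco, Sur l'approximation par éléments finis et la résolution par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires, R.A.I.R.O. **R2** (1975), 41–76.

[9] B. S. He, H. Yang, and S. L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, J. Optim. Theory Appl. **106** (2000), 337–356.

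[10] B. S. He and X. M. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, SIAM J. Numer. Anal. **50** (2012), 700–709.

[11] U. Jang, K. Sun, W. Yin, and E. K. Ryu, ALiA: Adaptive linearized ADMM, arXiv:2602.15000.

[12] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. **149** (2015), 1–45.

[13] G. Lan and T. Li, Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv:2410.01979.

[14] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, New variants of bundle methods, Math. Program. **69** (1995), 111–147.

[15] D. A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence, arXiv:1801.03765.

[16] A. Nemirovskii and Y. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. **25** (1985), 21–30.

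[17] Y. Nesterov, Accelerating the cubic regularization of Newton's method on convex problems, Math. Program. **112** (2008), 159–181.

[18] Y. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. **152** (2015), 381–404.

[19] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. **9** (1969), 14–29.

[20] J. Renegar and B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Found. Comput. Math. **22** (2022), 211–256.

[21] V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim. **30** (2020), 262–289.

[22] W. Y. Tian and X. M. Yuan, An alternating direction method of multipliers with a worst-case $O(1/n^2)$ convergence rate, Math. Comp. **88** (2019), 1685–1713.

[23] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.

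[24] Y. Xu, M. Liu, Q. Lin, and T. Yang, ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization, NIPS, 2017.

[25] Z. Xu, M. Figueiredo, and T. Goldstein, Adaptive ADMM with spectral penalty parameter selection, AISTATS, 2017.

[26] W. Zhang, W. Gao, and M. Udell, Operator splitting methods with online scaling, arXiv:2609.10732.
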